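# Optimizing Average Reward Using a Logarithmic Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted problem is a good substitute for an average reward problem once its horizon is of order $\tau/\varepsilon$, where $\varepsilon$ is the accuracy and $\tau$ is the mixing time of the optimal policy. No other policy has to mix. In a large state space this guarantee is expensive, since the number of samples can grow exponentially with the horizon. We show that a horizon of $\tau\log_2(1/\varepsilon)+O(\tau)$ is enough, still with only one policy mixing. The learner is given a finite class $F$ that contains this policy and its value function. From a single sample path, it comes within $O(\varepsilon)$ of the policy's average reward after $\tilde O(\tau(32/\varepsilon)^{\kappa}\varepsilon^{-6}\log^2|F|)$ steps, where $\kappa=\tau\log_2A$ and $A$ is the number of actions. The bound does not depend on the number of states and needs no completeness, rank or coverage condition. An exponent of at least $\kappa$ is necessary, even when every policy mixes. With a simulator, a class of policies suffices and no value functions are needed.

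## 1 Introduction

How far ahead must an agent look in order to optimize its average reward? Kakade [6] showed that the policy which is optimal for a discount factor $\gamma$ loses at most $1-\gamma$ times a measure of mixing time. His bound involves the mixing time of the optimal policy only. This is a natural assumption, since a good controller may recover quickly from any state while poor ones get stuck. The argument underlies later reductions from average to discounted reward [15, 16].

The bound calls for a horizon of order $\tau/\varepsilon$. This is harmless when the states can be enumerated, but otherwise the cost of learning can be exponential in the horizon [8, 10]. If *every* policy mixed, windows of $\tau\log(1/\varepsilon)$ steps would suffice to evaluate them all by importance weighting [4]. If only one policy mixes, the others can look good in a short window by postponing their losses. Is a cost exponential in $1/\varepsilon$ then unavoidable?

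We show that it is not. Suppose that a finite class $F$ contains one policy that mixes in time $\tau$, together with its value function. The earlier bounds we know of under this assumption alone are polynomial in the number of states [9], polynomial in $|F|$ [1], or exponential in $\tau/\varepsilon$ [6, 8]. For fixed $A$ and $\tau$, our algorithm needs $\tilde O(\varepsilon^{-\kappa-6}\log^2|F|)$ steps of one sample path, while $\Omega(\varepsilon^{-\kappa})$ steps are necessary even if all policies mix. So dropping the mixing assumption on all the other policies changes the exponent by at most an absolute constant.

## 2 The Learning Problem

Consider an unknown Markov decision process (MDP) with a finite state set $S$ of arbitrary size, $A\ge2$ actions, and rewards $r:S\to[0,1]$. The learner follows one path $s_0,s_1,\dots$, sees each state and its reward on arrival, and cannot reset the process. A policy $\mu$ takes action $u$ in state $s$ with probability $\mu_u(s)$, and $P(\mu)$ denotes its transition matrix. We write $\mathrm{sp}(\phi)=\max\phi-\min\phi$.

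We say that $\mu$ *mixes in time* $\tau$, a positive integer, if any two rows of $P(\mu)^\tau$ are within $1/2$ in total variation. Such a policy has a unique stationary distribution $\pi$, and

$$|P(\mu)^t\phi(s)-\pi'\phi|\le \mathrm{sp}(P(\mu)^t\phi)\le 2^{-\lfloor t/\tau\rfloor}\,\mathrm{sp}(\phi)\tag{1}$$

for all $s$, $t$ and $\phi$. Its average reward is $\eta(\mu)=\pi'r$. Its value function, or *bias*, is $h=\sum_{t\ge0}(P(\mu)^tr-\eta(\mu))$. The bias satisfies $h=r-\eta(\mu)+P(\mu)h$, and equation 1 gives $\mathrm{sp}(h)\le2\tau$.

The learner is given $\tau$ and a finite class $F$ of *hypotheses* $f=(\mu_f,h_f)$, where $\mu_f$ is a policy and $h_f:S\to[0,4\tau]$.

**Assumption 1.** *There are a hypothesis $f^*=(\mu^*,h^*)\in F$ and a number $\eta_0$ such that*

*(i) $\mu^*$ mixes in time $\tau$;*

*(ii) $E_{\mu^*}\{\sum_{t<\tau}r(s_t)+h^*(s_\tau)\mid s_0=s\}\ge\tau\eta_0+h^*(s)$ for all $s$.*

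Averaging (ii) over $\pi$ shows that $\eta_0\le\eta(\mu^*)\le1$. If $h^*$ is the bias of $\mu^*$ up to a constant, then (ii) holds with $\eta_0=\eta(\mu^*)$. If it differs from the bias by a function of span $\nu$, then (ii) holds with $\eta_0=\eta(\mu^*)-\nu/\tau$.

For example, take a finite class of state-action value functions that contains the optimal one, and pair each greedy policy with its state values. The assumption holds with the optimal average reward as soon as the optimal greedy policy mixes in time $\tau$. The range $[0,4\tau]$ is obtained by replacing $h_f$ with $h_f-h_f(s_0)+2\tau$ and clipping, which changes the true bias only by a constant.

The other hypotheses are arbitrary. Their policies may have several recurrent classes, and their functions $h_f$ may be unrelated to the MDP.

We use one concentration inequality. Let $X_1,X_2,\dots$ be adapted with $|X_i|\le1/\theta$, and let $E_i$ denote expectation given the past before $X_i$. With probability at least $1-e^{-L}$, for all $k$,

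$$\sum_{i\le k}X_i\ \ge\ \sum_{i\le k}E_iX_i-\theta\sum_{i\le k}E_iX_i^2-\frac L\theta\ .\tag{2}$$

Indeed, $e^{-x}\le1-x+x^2$ for $|x|\le1$, so $E_ie^{-\theta X_i}\le\exp(-\theta E_iX_i+\theta^2E_iX_i^2)$. The maximal inequality for nonnegative supermartingales then gives equation 2.

## 3 The Cost of a Long Horizon

The reductions to discounted reward need mixing only to bound the span of the bias [15, 16]. We first record what such a bound can deliver, and what the best possible use of mixing could deliver. Both examples adapt the usual search for a rewarding leaf in a tree (see [10]). They also apply to a learner with a *simulator*, which draws a successor of any state already seen, under any action, and reveals its reward.

**Theorem 1.** *Let $0<\varepsilon\le1/4$. In each case below there is a class $F$ of size $A^\ell$ with the following property. For every learner that uses at most $A^\ell/2$ steps and simulator calls in total, there is an MDP with $\eta_0\ge2\varepsilon$ in which the learner earns no reward with probability at least $1/2$.*

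*(a) $\ell=\lfloor\tau/(4\varepsilon)\rfloor$, and Assumption 1(ii) holds with $\mathrm{sp}(h^*)\le2\tau$.*

*(b) $\ell=\lfloor\tau\log_2(1/(2\varepsilon))\rfloor$, Assumption 1 holds, and every policy mixes in time $\tau$.*

*Proof.* Start at the root of an $A$-ary tree of depth $\ell$, in which actions select children. One leaf is special. For each leaf, $F$ contains a policy that heads for it, paired with the bias this policy would have if that leaf were special, shifted to have minimum zero.

For (a), let each leaf be the first of a path of $\tau$ states that leads back to the root. The reward is 1 on the special path and 0 elsewhere. The correct policy earns $\eta_0=\tau/(\ell+\tau)\ge2\varepsilon$. Normalize its bias to be 0 at the root. On its cycle the bias lies in $[0,\ell\eta_0]\subseteq[0,\tau]$. Elsewhere the bias is $-\eta_0$ times the number of steps to the root, which lies in $[-\tau,0]$.

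For (b), let every action at a leaf stay there, and give reward 1 only at the special leaf. At every step, override the transition by a jump to the root with probability $1-2^{-1/\tau}$. Coupling these jumps shows that all policies mix in time $\tau$. The correct policy earns $\eta_0=2^{-\ell/\tau}\ge2\varepsilon$.

In either case, run the learner with all rewards set to zero. It sees at most half of the leaves, so some leaf is unseen with probability at least $1/2$. Make that leaf special. The run is unchanged whenever the leaf is unseen. □

By part (a), every method whose guarantee depends only on the span of the bias needs a number of samples exponential in $\tau/\varepsilon$. By part (b), no method that uses mixing can improve on $(2\varepsilon)^{-\kappa}/(2A)$, where $\kappa=\tau\log_2A$. We now come within a polynomial factor of the second bound, for fixed $A$ and $\tau$.

## 4 Quantile Methods

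Suppose the learner always followed the hypothesis that predicts the largest value at the current state. A disappointment might then refute that hypothesis alone, and learning could take $|F|$ steps. We follow a random hypothesis from an upper *quantile* of the predictions instead, so that each disappointment counts against a fixed fraction of the class.

This creates a difficulty. The correct hypothesis may lead to states where it lies above the quantile, so that switching away from it loses value and it takes the blame. Mixing lets us detect this. If $\mu^*$ visits such states in the long run, it reaches them quickly from anywhere, and short runs of random actions will find them. Few hypotheses can pass this test, because few lie above the quantile at any one state.

Fix $\beta\in(0,1)$ and $\varepsilon\le1$ with $1/\varepsilon$ a power of two. Define

$$n=5+\log_2\frac1\varepsilon,\qquad W=A^{n\tau}=\Big(\frac{32}\varepsilon\Big)^{\kappa},\qquad L=\ln\frac{100|F|^2}{\varepsilon^2\beta},$$

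$$\delta=\tau\varepsilon,\qquad R=2n\tau,\qquad\zeta=\frac\varepsilon{80n},\qquad N=\Big\lceil\frac{160WL}\varepsilon\Big\rceil .$$

The algorithm keeps a target reward $g$, a set $C\subseteq F$, and an *offset* $c(f)\le0$ for each $f\in C$. Write $v_f=h_f+c(f)$. For $j=0,\dots,n-1$, let $Q_j(s)$ be the $\lceil\zeta A^{-j\tau}|C|\rceil$-th largest of the values $v_f(s)$, $f\in C$. Then $Q_0\le\dots\le Q_{n-1}$ and

$$\#\{f\in C:v_f(s)>Q_j(s)\}\ \le\ \zeta A^{-j\tau}|C|\ \le\ \#\{f\in C:v_f(s)\ge Q_j(s)\}\ .\tag{3}$$

A hypothesis chosen from quantile $j$ is followed for $(n-j)\tau$ steps. Thus more selective choices are tested over shorter windows, which keeps the total cost linear in $W$. A shorter window leaves a larger mixing error, for which we charge a penalty $e_j$:

$$e_j=(2^{j-2}+j)\delta\quad(0\le j\le n),\qquad\Phi(s)=\max_{0\le j<n}\,\big(Q_j(s)-e_j\big)\ .$$

The functions $v_f$, $Q_j$ and $\Phi$ always refer to the current offsets.

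For a segment $x_0,u_0,\dots,x_m$ of the path, define the importance weight $w_f^m=\prod_{t<m}A\,(\mu_f)_{u_t}(x_t)\le A^m$. It converts expectations under uniformly random actions into expectations under $\mu_f$. Finally, put

$$M=\frac{WR}{\varepsilon\zeta|C|},\qquad\Lambda=\frac{MRL}\delta\ .$$

**Algorithm 1: QSA (Quantile Switching with Audits)**

For $g=1,1-\varepsilon,\dots,0$, set $C=F$ and repeat the following *epoch* until $C$ is empty. If all targets are exhausted, act arbitrarily.

1. Set $c(f)=0$ and the *score* $Z(f)=0$ for all $f\in C$.
2. While fewer than $|C|/2$ offsets are negative, run one *block*:
   - At the current state $x$, choose $j$ attaining $\Phi(x)$. Let $m=(n-j)\tau$, and let $q$ be uniform on $\{f\in C:v_f(x)\ge Q_j(x)\}$.
   - With probability $\varepsilon$, set $I=1$ and take $m$ uniformly random actions. Otherwise set $I=0$, draw $f$ from $q$, and follow $\mu_f$ for $m$ steps. Call the states $x_0=x,x_1,\dots,x_m$.
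   - For every $f$ with $q(f)>0$, compute
     $$D(f)=\sum_{t<m}(r(x_t)-g)+\Phi(x_m)-v_f(x)+e_j,\qquad X(f)=\frac I\varepsilon\,q(f)\,w_f^m\,D(f),$$
     and add $X(f)+\delta q(f)$ to $Z(f)$.
   - For every $f$ with $Z(f)<-\Lambda$, lower $c(f)$ by $\delta$ and reset $Z(f)$ to 0.
3. *Audit.* Run $N$ consecutive segments of $n\tau$ uniformly random actions. Let $U(f)$ be the average over these segments of
   $$\sum_{j=0}^{n-1}w_f^{j\tau}\,\mathbf 1\{v_f(x_{j\tau})>Q_j(x_{j\tau})\}\ .$$
   Delete from $C$ every $f$ with $c(f)<0$ and $U(f)\le\varepsilon/20$.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\beta$, QSA satisfies*

$$\sum_{t<T}r(s_t)\ \ge\ (\eta_0-18\varepsilon)\,T-T_0\qquad\text{for all }T,$$

*where $T_0=O(\tau n^3L^2\varepsilon^{-5}(32/\varepsilon)^{\kappa})$ and the implied constant is absolute.*

*Proof.* We may assume $\eta_0>18\varepsilon$. The proof has five steps.

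*Step 1: there are few epochs.* In any audit, equation 3 and the bound $w_f^{j\tau}\le A^{j\tau}$ give

$$\sum_{f\in C}U(f)\le n\zeta|C|=\varepsilon|C|/80\ .$$

So at most $|C|/4$ hypotheses have $U(f)>\varepsilon/20$. At least $|C|/2$ have negative offsets, so the audit deletes at least $|C|/4$. Each target therefore has at most $4(1+\ln|F|)$ epochs. There are at most $2/\varepsilon$ targets, so on every run the number of epochs is at most

$$K=8(1+\ln|F|)/\varepsilon\le 8L/\varepsilon\ .$$

*Step 2: ranges.* An order statistic is monotone in its arguments, and it changes by at most $z$ if each argument does. Hence $\mathrm{sp}(\Phi)\le4\tau$. Within an epoch, $\Phi$ never increases at any state, and it falls by at most $\delta$ per block.

At the start of a block, more than half of the offsets are zero. Thus $Q_0\ge0$ and $-\delta/4\le\Phi\le4\tau$. It follows that $\Phi\ge-5\delta/4$ during the audit.

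If $q(f)>0$, then $\Phi(x)\le v_f(x)-e_j\le4\tau$. For each block define, using the offsets at its start,

$$Y=\sum_{t<m}(r(x_t)-g)+\Phi(x_m)-\Phi(x)\ .$$

Whenever $q(f)>0$, we have

$$Y\ge D(f),\qquad|Y|,\,|D(f)|\ \le\ m+5\tau\ \le\ \min(6m,R)\ .\tag{4}$$

Also, $q(f)>0$ requires $v_f(x)\ge0$, and hence $c(f)\ge-4\tau$. Call the blocks of an epoch that begin with a given value of $c(f)$ a *period* of $f$. Only the first $4/\varepsilon+1\le5/\varepsilon$ periods of $f$ in an epoch can contain a block with $q(f)>0$.

*Step 3: concentration.* For a given block, let $d(f)$ be the expectation of $D(f)$ if $\mu_f$ is followed from $x$. Set $X(f)=0$ when $q(f)=0$. By equation 3,

$$q(f)\,w_f^m\le\frac{A^{j\tau}}{\zeta|C|}\,A^{(n-j)\tau}=\frac W{\zeta|C|}\ ,$$

so $|X(f)|\le M$. Given the past, $X(f)$ has mean $q(f)d(f)$ and $|X(f)|$ has mean at most $q(f)R$. Its second moment is therefore at most $MRq(f)$.

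Apply equation 2 to $X(f)$ and to $-X(f)$ with $\theta=\delta/(MR)$, conditionally on the history at the start of a period. Except with probability $2e^{-L}$, every initial part of the period satisfies

$$\Big|\sum X(f)-\sum q(f)d(f)\Big|\le\delta\sum q(f)+\Lambda\ .\tag{5}$$

Next, $Y^2\le6mR$ by equation 4. Take $\theta=\varepsilon/(6R)$. Except with probability $e^{-L}$, every initial part of the whole sequence of blocks satisfies

$$\sum Y\ge\sum E\{Y\mid\text{past}\}-\varepsilon\sum m-6RL/\varepsilon\ .\tag{6}$$

Finally, at the start of an audit define

$$\rho_j=\min_s\ \Pr\nolimits_{\mu^*}\{v_{f^*}(s_{j\tau})>Q_j(s_{j\tau})\mid s_0=s\}\ .$$

Each of the $N$ terms averaged in $U(f^*)$ lies in $[0,W]$ and has conditional mean at least $\sum_j\rho_j$. Its second moment is at most $W$ times its mean. Take $\theta=1/(4W)$. Except with probability $e^{-L}$,

$$U(f^*)\ \ge\ \frac34\sum_j\rho_j-\frac{4WL}N\ \ge\ \frac34\sum_j\rho_j-\frac\varepsilon{40}\ .\tag{7}$$

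By Steps 1 and 2, the total probability of these exceptions is at most

$$\big(K(10|F|/\varepsilon+1)+1\big)e^{-L}\le100|F|^2\varepsilon^{-2}e^{-L}=\beta\ .$$

Assume from now on that none occurs.

*Step 4: if $g\le\eta_0-\varepsilon$, then $f^*$ is not deleted.* Write $v^*=v_{f^*}$, and let $\pi$ be the stationary distribution of $\mu^*$. Iterating Assumption 1(ii) over a block gives

$$d(f^*)\ge m(\eta_0-g)+e_j-P(\mu^*)^m(v^*-\Phi)(x)\ .$$

The function $v^*-\Phi$ has span at most $8\tau$. By equation 1, its expectation after $m$ steps is within $8\tau2^{j-n}=2^{j-2}\delta$ of $\pi'(v^*-\Phi)$. Also $m(\eta_0-g)\ge(n-j)\delta$. Hence, for every $j$ and $x$,

$$d(f^*)\ge n\delta-\pi'(v^*-\Phi)\ .\tag{8}$$

Suppose that $c(f^*)<0$ at the audit, since otherwise there is nothing to prove. Consider the last period that ended with a lowering of $c(f^*)$. If $d(f^*)$ had been nonnegative throughout that period, equation 5 would have kept $Z(f^*)\ge-\Lambda$. So equation 8 shows that $\pi'(v^*-\Phi)>n\delta$ in one of its blocks. Since that block, $v^*$ has fallen by exactly $\delta$ and $\Phi$ has not increased. Therefore, at the audit,

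$$\pi'(v^*-\Phi)>(n-1)\delta\ .\tag{9}$$

On the other hand, at every state,

$$v^*-\Phi\ \le\ e_0+\sum_{j=0}^{n-1}(e_{j+1}-e_j)\,\mathbf 1\{v^*>Q_j\}\ .\tag{10}$$

To see this, let $J$ be the number of indices with $v^*>Q_j$. The $Q_j$ are nondecreasing, so the right side equals $e_J$. If $J<n$, then $v^*\le Q_J\le\Phi+e_J$. If $J=n$, then Step 2 gives $v^*-\Phi\le4\tau+5\delta/4\le8\tau\le e_n$.

By equation 1, the event $\{v^*>Q_j\}$ has probability at most $2^{-j}+\rho_j$ under $\pi$. Also $e_{j+1}-e_j=(2^{j-2}+1)\delta\le5\tau$ for $j<n$. Averaging equation 10 over $\pi$ gives

$$\pi'(v^*-\Phi)\ \le\ \frac\delta4+\sum_{j<n}(2^{j-2}+1)2^{-j}\delta+5\tau\sum_j\rho_j\ \le\ \frac{n+9}4\,\delta+5\tau\sum_j\rho_j\ .$$

Compare this with equation 9. Since $n\ge5$, we obtain $5\tau\sum_j\rho_j>\delta/2$, that is, $\sum_j\rho_j>\varepsilon/10$. Equation 7 gives $U(f^*)>\varepsilon/20$, so $f^*$ is kept.

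The target starts at $1\ge\eta_0$ and falls only after $f^*$ has been deleted. Consequently $g>\eta_0-2\varepsilon$ at all times.

*Step 5: the learner nearly earns its target.* A score is at least $-\Lambda$ before each block. It is therefore at least $-\Lambda-M\ge-2\Lambda$ after the update and before any reset. By equation 5, every initial part of every period satisfies

$$\sum q(f)\big(d(f)+2\delta\big)\ge-3\Lambda\ .$$

Let $T'$ be the total length of the blocks completed by time $T$. Each block has length $m\ge\tau$, so $\delta\le\varepsilon m$. Note that $\Lambda|C|=320\tau n^3WL/\varepsilon^3$ does not depend on $C$. Summing over periods, hypotheses and epochs gives

$$\sum_{\text{blocks}}\ \sum_fq(f)d(f)\ \ge\ -2\varepsilon T'-4800\,K\tau n^3WL/\varepsilon^4\ .$$

By equation 4, each block satisfies

$$E\{Y\mid\text{past}\}\ \ge\ (1-\varepsilon)\sum_fq(f)d(f)-6\varepsilon m\ \ge\ \sum_fq(f)d(f)-12\varepsilon m\ .$$

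Equation 6 now gives

$$\sum_{\text{blocks}}Y\ \ge\ -15\varepsilon T'-4800\,K\tau n^3WL/\varepsilon^4-6RL/\varepsilon\ .$$

Within an epoch, each block starts where the previous one ended. The terms $\Phi(x_m)-\Phi(x)$ in $Y$ therefore telescope, apart from changes to $\Phi$. By Step 2, their sum is at most $5\tau$ per epoch plus $\delta$ per block. Hence

$$\sum_{\text{blocks}}\ \sum_{t<m}(r(x_t)-g)\ \ge\ -16\varepsilon T'-4800\,K\tau n^3WL/\varepsilon^4-6RL/\varepsilon-5\tau K\ .$$

The remaining steps belong to audits or to one unfinished block. There are at most $(KN+1)n\tau$ of them, and their rewards are nonnegative. Using $g>\eta_0-2\varepsilon$, $\eta_0\le1$ and $K\le8L/\varepsilon$ completes the proof. □

After $T_0/\varepsilon$ steps, the running average reward is at least $\eta_0-19\varepsilon$ and stays there. For fixed $A$ and $\tau$, this takes $\tilde O(\varepsilon^{-\kappa-6}\log^2|F|)$ steps, against the lower bound $\Omega(\varepsilon^{-\kappa})$ of Theorem 1(b). No importance weight spans more than $\tau(5+\log_2(1/\varepsilon))$ steps.

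## 5 Direct Policy Search

Now suppose the learner has only a finite class $\Pi$ of policies, together with a simulator. The class need not contain an optimal policy. The learner can build the missing value functions from short simulated trajectories. These will be wrong for policies that mix slowly, but Theorem 2 needs only one of them to be right.

**Theorem 3.** *Suppose that some policy in $\Pi$ mixes in time $\tau$, and let $\mu^*$ have the largest average reward among such policies. Define $n$, $W$ and $T_0$ as above, with $|\Pi|$ in place of $|F|$. For every $T$ there is a learner that makes $O(n^3W\varepsilon^{-2}\log(2T/\beta))$ simulator calls per step, amortized over intervals of $\tau$ steps, and with probability at least $1-2\beta$ satisfies*

$$\sum_{t<T}r(s_t)\ \ge\ (\eta(\mu^*)-20\varepsilon)\,T-T_0\ .$$

*Proof.* Let $m=n\tau$ and $V=\sum_{t<m}P(\mu^*)^tr$. Equation 1 gives $\mathrm{sp}(V)\le2\tau$ and

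$$E_{\mu^*}\Big\{\sum_{t<\tau}r(s_t)+V(s_\tau)\,\Big|\,s_0=s\Big\}-V(s)=\sum_{t=m}^{m+\tau-1}P(\mu^*)^tr(s)\ \ge\ \tau(\eta(\mu^*)-\varepsilon)\ .\tag{11}$$

At a state $s$, draw a list $\omega$ of

$$N'=\big\lceil64Wn^2\varepsilon^{-2}\ln(2(T+1)/\beta)\big\rceil$$

independent trajectories of $m$ uniformly random actions. For each $\mu\in\Pi$, let $\hat V_\mu(s,\omega)$ be the average of their importance weighted total rewards. For $\mu^*$, each term has mean $V(s)$, size at most $Wm$, and second moment at most $Wm^2$. Equation 2 with $\theta=\delta/(8Wm^2)$ shows that $|\hat V_{\mu^*}(s,\omega)-V(s)|\le\delta/4$, except with probability $\beta/(T+1)$.

Before the run, compute such an estimate $b_\mu$ at the initial state $s_0$. Then consider the finite MDP with states $(s,\omega)$, in which a fresh list is drawn on arrival at $s$. Rewards and policies ignore $\omega$. The law of $\omega$ depends only on $s$, so $\mu^*$ still mixes in time $\tau$. Run QSA in this MDP with the hypotheses $(\mu,h_\mu)$, where $h_\mu(s,\omega)$ is $\hat V_\mu(s,\omega)-b_\mu+2\tau$ clipped to $[0,4\tau]$. QSA evaluates these functions only at times divisible by $\tau$, so only those lists need to be drawn. This gives the stated number of calls.

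For the analysis, replace $\hat V_{\mu^*}(s,\omega)$ by $V(s)$ wherever its error exceeds $\delta/4$, and treat $b_{\mu^*}$ likewise. This changes the first $T$ steps with probability at most $\beta$. The function $V-V(s_0)+2\tau$ takes values in $[0,4\tau]$, so the modified $h_{\mu^*}$ is everywhere within $\delta/2$ of it. By equation 11, the modified class satisfies Assumption 1 with $\eta_0=\eta(\mu^*)-2\varepsilon$. Theorem 2 gives the result. □

## 6 Discussion

Mixing of the optimal policy has two consequences. It bounds the span of the bias, which is all that discounting uses. It also means that any failure of that policy in the long run can be reproduced in a short run from any state. Theorems 1 and 2 show that the second consequence is worth an exponential factor. For fixed $A$ and $\tau$, a bound on the span alone allows regret of order $T/\log T$ over $T$ steps, with $|F|=O(T)$. With mixing, choosing $\varepsilon$ near $T^{-1/(\kappa+6)}$ gives regret $\tilde O(T^{1-1/(\kappa+6)}\log^2|F|)$, and the exponent cannot be reduced below $1-1/\kappa$.

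Earlier results with logarithmic dependence on a general class restrict the behavior of its other members or of the whole MDP. They assume low Bellman rank [5], completeness together with an eluder condition [3], or a simulator together with a distribution that covers every policy [13]. For policy classes, several forms of coverage still leave a cost exponential in the horizon [11, 12]. Assumption 1 constrains a single hypothesis.

Several parts of QSA have precedents. Reusing random trajectories across a policy class comes from [8], and weighting only a mixing window is studied in [4]. Eliminating value functions by their average Bellman errors comes from [5]. The gradual lowering of offsets resembles delayed Q-learning [14]. Following the best of several value functions appears in [2], and upper quantiles serve as bandit indices in [7]. To our knowledge, the audit and the exchange of selectivity for window length are new.

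The action set enters Theorem 2 only through the importance weights. If every policy in $F$ has action probabilities at most $a$ times those of a known policy, that policy can replace the uniform one. The proof then holds with $\max(2,a^\tau)$ in place of $A^\tau$. For $a=1+O(1/\tau)$, the bound is polynomial in both $\tau$ and $1/\varepsilon$.

These results concern samples. QSA enumerates $F$, and it switches among policies rather than returning one member of the class. We do not know whether it has an efficient implementation for parameterized classes, or how much of the additive 6 in the exponent is necessary. It also remains open whether the simulator can be removed from Theorem 3.
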